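\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{The Communication Complexity of\\ Distributed Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many bits a network must exchange in order to solve the problem of Robust Subspace Recovery (RSR). Each node holds $n$ independent points in $\R^D$. A fraction $\alpha$ of them are Gaussian inliers on an unknown $d$-dimensional subspace, and the rest follow an unknown distribution that does not concentrate near any such subspace. A node that expects more than $100d$ inliers can find the subspace alone, and the cost is then $\Theta(d(D-d))$. We prove that as soon as this expected number falls a logarithmic factor below $d$, the cost becomes $\tilde\Theta(Dd+d^2/\alpha)$, the same as with one point per node. (We assume that $\alpha$ is not extremely small and, when $D<2d$, that it is at most inverse logarithmic.) The lower bound allows any network, any number of nodes and unlimited interaction. For a hyperplane, it says that no algorithm does substantially better than forwarding the raw data. The proof rests on a new inequality for products of Gaussian densities, which we derive from the reverse Minkowski theorem.
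\end{abstract}

\section{Introduction}

A distributed algorithm tries to trade communication for local computation. Each node reduces its data to short messages, and the nodes refine a common estimate over several rounds. For many statistical problems this trade improves steadily with the size of the local datasets. In Gaussian mean estimation, for example, a node with more samples conveys more with each bit \cite{BGMNW}.

For Principal Component Analysis (PCA), algorithms with essentially optimal communication are known \cite{BWZ}. Much less is known for Robust Subspace Recovery (RSR), where only a fraction $\alpha$ of the points lie near the desired $d$-dimensional subspace of $\R^D$ (see the review \cite{LM}). Huroyan and Lerman \cite{HL} posed the problem of recovering this subspace over an arbitrary network while keeping the data at the nodes. Their consensus algorithms exchange $D\times D$ matrices at every iteration, and they suggest, without a guarantee, sending only $d$ eigenvectors. Other robust methods aggregate local estimates and need most of these estimates to be accurate \cite{FXM,CD}.

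Several lower bounds are related to this problem. Quadratic two-party bounds hold for rank and subspace intersection over finite fields \cite{SW,SS}, and integer singularity is studied in \cite{Wang}. Dagan, Kur and Shamir \cite{DKS19} proved that finding the normal to $d-1$ Gaussian points in $\R^d$ takes $\Omega(d^2)$ bits of one-way communication. Their problem has no outliers, and it becomes easy when more nodes with fresh data are available (see \S\ref{sec:clean}). Communication and memory bounds for planted statistical problems appear in \cite{DS,DH,GHPS}. Among these, Dudeja and Hsu \cite{DH} treat a hidden non-Gaussian direction with a small signal-to-noise ratio. Memory bounds of a shape similar to ours are known for learning parities from a stream \cite{Raz,GKLR}. To our knowledge, none of these results gives the cost of RSR, or covers interacting nodes that each hold almost enough data to solve it.

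This work shows that, for RSR, local computation helps either completely or hardly at all. Suppose that each node holds $n$ independent points from one distribution, and let $\lambda=\log(d/\alpha)$. Under the conditions of Corollary~\ref{cor:main}, the optimal total number of bits is
\[
\begin{cases}
\Theta\big(d(D-d)\big), & \text{if } n\ge 100\,d/\alpha;\\[2pt]
\tilde\Theta\big(Dd+d^2/\alpha\big), & \text{if } n\le c\,d/(\alpha\lambda),
\end{cases}
\]
where $\tilde\Theta$ hides powers of $\lambda$. About $d/\alpha$ points suffice to determine the subspace. When $D=d+1$, the second line is therefore the cost of transferring a sufficient dataset. When $D\ge 2d$, it shows that RSR is as cheap as sending $d$ eigenvectors exactly when $\alpha$ is at least $d/D$, up to logarithmic factors. The same fraction governs the known polynomial-time algorithms for data in general position and a conditional hardness result \cite{HM,LZ}. Here it arises with no computational assumption.

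The main contribution is the lower bound. Its hard instance is a diluted form of the Gaussian pancakes of \cite{DKS17,BRST}. Its proof adapts the idea of restoring density from communication lifting theorems \cite{GLMWZ,GPW}. Those arguments fix blocks of the input. We reveal integer combinations of a node's points, and we control the remaining combinations by the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}.

In the rest of the paper, \S\ref{sec:setting} reviews the setting; \S\ref{sec:lower} presents the product inequality and the lower bound; and \S\ref{sec:upper} gives a matching algorithm and lists what remains open. Appendix~\ref{app:related} discusses recovery without outliers and recovery under local privacy. Appendix~\ref{app:proofs} contains the proofs.

\section{Review of the Distributed RSR Setting}
\label{sec:setting}

Fix $D>d\ge2$, $0<\alpha\le1$ and $\sigma\ge0$. Let $G(D,d)$ be the set of $d$-dimensional linear subspaces of $\R^D$ and let $P_L$ be the orthogonal projector onto $L$. Norms are Euclidean for vectors and spectral for matrices. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

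\begin{definition}
\label{def:model}
For $L\in G(D,d)$, the class $\cM(L)$ consists of the mixtures $\alpha'\mu_{\rm in}+(1-\alpha')\mu_{\rm out}$, where $\alpha\le\alpha'\le1$, the inlier distribution $\mu_{\rm in}$ is the law of $g+e$ with $g\sim N(0,P_L)$ and $\E\|e\|^2\le\sigma^2$, and the outlier distribution satisfies
\begin{equation}
\label{eq:smallball}
\mu_{\rm out}\{x:\dist(x,L')\le r\}\le 3r\quad\text{for all } L'\in G(D,d)\text{ and } r>0.
\end{equation}
\end{definition}

Condition \eqref{eq:smallball} excludes competing subspaces and outliers that crowd around $L$. It holds for $N(0,I)$. By the cube slicing theorem \cite{Ball}, it also holds for the uniform distribution on $[0,1]^D$, which is used in the experiments of \cite{HL}.

There are $K$ nodes, each holding $n$ points. All $Kn$ points are drawn independently from one unknown member of $\cM(L)$. In a \emph{protocol}, the nodes write bits one at a time. The bits written so far determine who writes next, and the new bit is a Borel function of these bits and of the writer's data. The full string $\tau$, called the transcript, determines an output $\hat L\in G(D,d)$. All of these rules may depend on shared randomness. The \emph{cost} is the maximal length of $\tau$.

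A protocol \emph{solves RSR} if, for every $L$ and every member of $\cM(L)$,
\[
\|P_{\hat L}-P_L\|\le 1/10\quad\text{with probability at least } 2/3.
\]
We denote by $\cC$ the least cost of such a protocol. Since every node sees every bit, a lower bound on $\cC$ applies to all networks, with or without a central processor.

We use one standard property of protocols. Once the shared randomness is fixed, the datasets that produce a given transcript form a product $E_1\times\dots\times E_K$ of Borel sets. The factor $E_k$ is the whole space if node $k$ wrote nothing.

\section{Lower Bound for Distributed RSR}
\label{sec:lower}

We describe the hard distributions in \S\ref{sec:pancakes}, state the inequality behind the lower bound in \S\ref{sec:product} and state the bound itself in \S\ref{sec:bound}. Throughout, $p=d+1$, the space $\R^p$ is a fixed coordinate subspace of $\R^D$, and $\cN$ is the standard Gaussian measure on $\R^p$. A dataset of $m$ points in $\R^p$ is written as the rows of a matrix $X\in\R^{m\times p}$.

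\subsection{Review of Gaussian Pancakes}
\label{sec:pancakes}

For $v\in\R^p\setminus\{0\}$, let $\mu_v$ be $\cN$ conditioned on $\langle x,v\rangle\in2\pi\Z$. Explicitly, $\mu_v$ is the law of $g+t\,v/\|v\|$, where $g$ is standard Gaussian in the hyperplane $v^\perp\subset\R^p$, and $t$ is independent of $g$ and equals $j\Delta$ with probability proportional to $e^{-j^2\Delta^2/2}$. Here $j\in\Z$ and $\Delta=2\pi/\|v\|$.

These distributions are a standard source of computational hardness \cite{DKS17,BRST}, and the relation of hidden-direction models to RSR is discussed in \cite{JV}. We treat the layer $j=0$ as the inliers and dilute $\mu_v$ with Gaussian points. For a parameter $\gamma\le1/\alpha$, let
\begin{equation}
\label{eq:hard}
\nu_v=\theta\mu_v+(1-\theta)\cN,\quad\text{where }\theta=\alpha\gamma.
\end{equation}
The next lemma is proved in \S\ref{app:instance}.

\begin{lemma}
\label{lem:instance}
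If $11\le\gamma\le1/\alpha$ and $\gamma/2\le\|v\|\le2\gamma$, then $\nu_v\in\cM(v^\perp)$ for every $\sigma\ge0$.
\end{lemma}

\subsection{A Product Inequality}
\label{sec:product}

By a \emph{density} on $\R^{m\times p}$ we mean a Borel function $g\ge0$, defined everywhere, with $\int g\,d\cN^m=1$. Let
\[
\KL(g)=\int g\log g\,d\cN^m\quad\text{and}\quad H(g)=\int_{\{g\ge2^{p/128}\}}g\log g\,d\cN^m .
\]
The function $t\log t-t+1$ is nonnegative, and it is at least $(t\log t)/2$ for $t\ge e^2$. Hence $H(g)\le2\KL(g)$ for large $p$. For a unit vector $u\in\R^p$, let
\[
F_u=\{v\in\R^p:\dist(v,\R u)\ge\gamma/2\}.
\]

\begin{theorem}
\label{thm:product}
There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\log p\le\gamma\le\sqrt p$ and $v\sim N(0,\gamma^2I/p)$. Let $J\ge1$, and for $1\le k\le J$ let $g_k$ be a bounded density on $\R^{m_k\times p}$, where $m_k\le p/64$. Then, for every unit vector $u$,
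\begin{equation}
\label{eq:product}
\E_v\Big[\one_{F_u}(v)\prod_{k=1}^J\int g_k\,d\mu_v^{m_k}\Big]\ \ge\ 1-\frac{C_0\log p}{p^2}\sum_{k=1}^JH(g_k)-Je^{-c_0\gamma^2}.
\end{equation}
\end{theorem}

To interpret \eqref{eq:product}, take $g_k$ to be the normalized indicator of a set $E_k$. The theorem says that a product set of Gaussian measure at least $e^{-cp^2/\log p}$ keeps most of its measure when a common direction $v$ is planted in all of its factors. This remains true if we count only directions far from a prescribed guess $u$.

The proof, given in \S\ref{app:lemmas} and \S\ref{app:product}, expands the likelihood of $v$ in a Fourier series whose terms correspond to integer combinations of a node's points. We reveal the combinations on which $g_k$ is strongly concentrated. Each revealed dimension uses up about $p/\log p$ of the entropy, so the revealed vectors leave most of $\R^p$ untouched. The terms that involve unrevealed combinations are then negligible. The remaining terms have nonnegative expectations because $v$ is Gaussian, and the constant term is $1$.

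\subsection{The Lower Bound}
\label{sec:bound}

The following theorem is our main result. It is proved in \S\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
For all values of the parameters, $\cC\ge d(D-d)$. Moreover, there is an absolute constant $c_1>0$ such that, if $\lambda=\log(d/\alpha)$ satisfies
\begin{equation}
\label{eq:regime}
\lambda\le c_1\sqrt d,\qquad \alpha\le\frac{c_1}{\lambda},\qquad n\le\frac{c_1d}{\alpha\lambda},
\end{equation}
then for every $K$, every $D>d$ and every $\sigma\ge0$,
\[
\cC\ \ge\ \frac{c_1d^2}{\alpha\lambda^2}.
\]
\end{theorem}

The bound does not weaken as $n$ grows within \eqref{eq:regime}, or as $K\to\infty$. For $D=d+1$ and small $\alpha$ it allows $n\gg D$, so it covers the full-rank local datasets assumed in \cite{HL}. With a smaller constant, it also holds when only one node has to know $\hat L$ (see \S\ref{app:lower}).

\section{A Matching Distributed Algorithm}
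\label{sec:upper}

We present the algorithm in \S\ref{sec:algo}, state its guarantee in \S\ref{sec:guarantee} and combine the two bounds in \S\ref{sec:complexity}.

\subsection{Sketching and Selecting}
\label{sec:algo}

Algorithm~\ref{alg:main} uses $M=\lceil100d/\alpha\rceil$ points. Sending all of them would take about $Dd/\alpha$ numbers. The algorithm first sends random sketches of dimension $2d$, as is common in randomized linear algebra \cite{Sarlos}. It uses them to select $4d$ points, and only these are sent in full.

\begin{algorithm}[ht]
\caption{Distributed RSR by sketching and selecting}
\label{alg:main}
\textbf{Input:} points $x_1,\dots,x_M$ held by the nodes, accuracy $0<\eta<1$.\\
\textbf{Set:} $r=\eta M^{-11}$, and let $S\in\R^{2d\times D}$ be a shared matrix with independent $N(0,1)$ entries.
\begin{enumerate}
\item For each $i$ with $\|x_i\|\le2M^2$ and $\|Sx_i\|\le2M^4$, the owner of $x_i$ sends a vector $y_i$ with $\|y_i-Sx_i\|\le r$. The other points are reported as discarded.
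\item Find a set $I$ of $4d$ indices such that $\{y_i\}_{i\in I}$ lie within distance $2r$ of one $d$-dimensional subspace of $\R^{2d}$. If there is none, return any subspace.
\item For each $i\in I$, the owner of $x_i$ sends a vector $z_i$ with $\|z_i-x_i\|\le r$.
\end{enumerate}
\textbf{Return:} $\hat L\in G(D,d)$ that minimizes $\max_{i\in I}\dist(z_i,\hat L)$.
\end{algorithm}

\subsection{Properties of the Algorithm}
\label{sec:guarantee}

The following guarantee is proved in \S\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Assume that $Kn\ge M$ and $\sigma\le\eta M^{-14}$. Algorithm~\ref{alg:main} sends
\[
O\big((Dd+d^2/\alpha)\log(M/\eta)\big)
\]
bits, and $\|P_{\hat L}-P_L\|\le\eta$ with probability at least $0.9$.
\end{theorem}

The algorithm has two rounds and can be run at the same cost with a central processor. On a general connected network, routing the messages to one node multiplies the cost by at most the diameter.

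\subsection{Communication Complexity}
\label{sec:complexity}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the result announced in the introduction. The short deduction is in \S\ref{app:upper}.

\begin{corollary}
\label{cor:main}
Assume that $Kn\ge M$ and $\sigma\le M^{-14}/20$.
\begin{enumerate}
\item If $n\ge100d/\alpha$, then $d(D-d)\le\cC\le C\,d(D-d)$.
\item If $n\le c_1d/(\alpha\lambda)$ and $\lambda\le c_1\sqrt d$, and either $D\ge2d$ or $\alpha\le c_1/\lambda$, then
\[
\frac{c}{\lambda^2}\Big(Dd+\frac{d^2}{\alpha}\Big)\ \le\ \cC\ \le\ C\lambda\Big(Dd+\frac{d^2}{\alpha}\Big).
\]
\end{enumerate}
\end{corollary}

Several questions remain open. We locate the transition in $n$ only up to a factor of order $\lambda$, and we do not know whether it is sharp at $\alpha n=d$. We do not determine the cost when $D-d$ is small and $\alpha>c_1/\lambda$. The lower bound concerns the worst outlier distribution satisfying \eqref{eq:smallball}, and particular distributions may be cheaper. Finally, Algorithm~\ref{alg:main} is efficient only in communication: its second step is an exhaustive search, and its guarantee needs polynomially small noise.

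\appendix

\section{Related Problems}
\label{app:related}

We first show that the lower bound is caused by the outliers. We then apply Theorem~\ref{thm:product} to protocols that must keep the local data private.

\subsection{Distributed Recovery without Outliers}
\label{sec:clean}

Let $D=d+1$ and $\sigma=0$. Suppose that there are sufficiently many nodes and that each knows $m\le d$ of its points to be inliers. A block version of the randomized Kaczmarz method \cite{SV} then finds the normal of $L$. Start from a shared standard Gaussian vector $w_0$. Node $k$ projects $w_{k-1}$ onto the orthogonal complement of its $m$ inliers, rounds the result to accuracy $\xi$ and sends it as $w_k$.

These inliers span a uniformly random $m$-dimensional subspace of $L$, so
\[
\big(\E\|P_Lw_k\|^2\big)^{1/2}\le\sqrt{1-m/d}\,\big(\E\|P_Lw_{k-1}\|^2\big)^{1/2}+\xi .
\]
The component normal to $L$ changes by at most $\xi$ in each step. Take $t=\lceil C(d/m)\log d\rceil$ steps with $\xi=10^{-4}/t$, and abort if $\|w_0\|>10\sqrt D$. With probability at least $2/3$, the hyperplane $w_t^\perp$ is within $1/10$ of $L$. The cost is $O((d^2/m)\log^2d)$ bits.

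At the largest $n$ allowed by \eqref{eq:regime}, a node has about $c_1d/\lambda$ inliers. If they were labeled, $O(d\lambda^3)$ bits would suffice. By Theorem~\ref{thm:lower}, removing the labels raises the cost by a factor of about $d/\alpha$.

\subsection{Locally Private RSR}
\label{sec:private}

Keeping the data at the nodes can also be read as a privacy requirement. Allow each node to use private randomness, and allow transcripts of any finite length. A protocol is \emph{$\varepsilon$-private} if, for every value of the shared randomness, replacing the whole dataset of one node changes the probability of each transcript by a factor of at most $e^\varepsilon$. For $n=1$ and constant $\varepsilon$, this model is closely tied to statistical queries \cite{KLNRS}. The next theorem, proved in \S\ref{app:private}, allows large datasets and a privacy parameter proportional to $d$.

\begin{theorem}
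\label{thm:private}
Let $\gamma=\min\{\sqrt d,\ 1/\alpha,\ d/(400\alpha n)\}$ and assume that $\gamma\ge C\log d$. If a $(d/200)$-private protocol solves RSR, then $K\ge e^{c\gamma^2}$.
\end{theorem}

For example, when $\alpha=d^{-1/2}$ and $n=d$, the number of nodes must be exponential in $d$.

\section{Supplementary Details}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:instance}}
\label{app:instance}

By Poisson summation, layer $j$ of $\mu_v$ has mass
\[
\pi_j=\frac{\Delta\,e^{-j^2\Delta^2/2}}{\sqrt{2\pi}\,Z},\quad\text{where } Z=\sum_{l\in\Z}e^{-\|v\|^2l^2/2}\in[1,1.1].
\]
Since $\pi/\gamma\le\Delta\le4\pi/\gamma$, we have $1/\gamma\le\pi_0\le1/2$. The central layer is standard Gaussian on $v^\perp$, and its weight in $\nu_v$ is $\alpha'=\theta\pi_0\in[\alpha,1/2]$.

Let $L'\in G(D,d)$. As $p>d$, there is a unit vector $w\in\R^p$ orthogonal to $L'$, and $\dist(x,L')\ge|\langle x,w\rangle|$. On layer $j$ we have $\langle x,w\rangle=aj\Delta+b\zeta$, where $a^2+b^2=1$ and $\zeta\sim N(0,1)$. Let $f(s)=\Pr(|s+b\zeta|\le r)$. If $b^2\ge1/2$, then $f\le2r/\sqrt\pi$. Otherwise $a^2>1/2$. The function $f$ is even, is nonincreasing on $[0,\infty)$ and has integral $2r$, so
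\[
\sum_{j\ne0}\pi_jf(aj\Delta)\le\frac{\Delta}{\sqrt{2\pi}}\cdot\frac{2r}{|a|\Delta}\le\frac{2r}{\sqrt\pi}.
\]
The slab $|\langle x,w\rangle|\le r$ also has $\cN$-measure at most $2r/\sqrt\pi$. Dividing by $1-\alpha'\ge1/2$ gives \eqref{eq:smallball}. \qed

\subsection{Preliminary Lemmas for Theorem~\ref{thm:product}}
\label{app:lemmas}

In this section $m\le p/64$ and $C_0\log p\le\gamma\le\sqrt p$. We take $C_0$ large, so that $p$ and $\gamma$ exceed any required absolute constant.

\subsubsection{Projected lattices}

A \emph{lattice subspace} $U\subseteq\R^m$ is one spanned by integer vectors. Let $\det U$ be the covolume of $\Z^m\cap U$ in $U$, with $\det\{0\}=1$. Its square is a positive integer. Define the height
\[
\hgt(U)=\dim U+\log_2\det U\ \ge\ \dim U .
\]
We call $U$ \emph{closed} if no lattice subspace containing it has smaller height. The subspace $\{0\}$ is closed. Only finitely many values of the height lie below any bound, so the height attains its minimum over the lattice subspaces containing $U$. Fix a minimizer $\cl(U)$. It is closed, and $\hgt(\cl(U))\le\hgt(U)$.

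The projection $\Lambda_U=P_{U^\perp}\Z^m$ is a lattice. For a lattice subspace $U'\supseteq U$, the lattice $\Lambda_U\cap U'$ has covolume $\det U'/\det U$. In particular,
\begin{equation}
\label{eq:height}
\hgt(U+\R b)\le\hgt(U)+\log_2(2\|b\|)\quad\text{for } b\in\Lambda_U\setminus\{0\}.
\end{equation}
For such a vector $b$ we write
\[
s_b=\gamma^2\|b\|^2/p\quad\text{and}\quad T_b=(2+2s_b)^{p/32}.
\]

We use the reverse Minkowski theorem \cite{RS} in the following form. \emph{There is an absolute constant $C_1$ such that, if $\Lambda$ is a lattice of rank $r\ge1$ and every nonzero sublattice of $\Lambda$ has covolume at least $1$ in its span, then}
\begin{equation}
\label{eq:RM}
\sum_{y\in\Lambda}\exp\big(-C_1\log^2(2r)\,\|y\|^2\big)\le\frac32 .
\end{equation}

\begin{lemma}
\label{lem:lattice}
If $U$ is closed, then $\sum_{b\in\Lambda_U\setminus\{0\}}(1+s_b)^{-p/64}\le e^{-c\gamma^2}$.
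\end{lemma}

\begin{proof}
We may assume that $\Lambda_U$ has rank $r\ge1$. Since $U$ is closed, each sublattice of $\Lambda_U$ of rank $j$ has covolume at least $2^{-j}$. Thus \eqref{eq:RM} applies to $2\Lambda_U$, and $\|b\|\ge1/2$ for all nonzero $b\in\Lambda_U$.

Let $\vartheta(t)=\sum_{b\ne0}e^{-t\|b\|^2}$, $t_0=4C_1\log^2(2p)$ and $t_1=\gamma^2/1024$. Then $\vartheta(t_0)\le1/2$ and $t_1\ge2t_0$. For $t\ge t_1$ it follows that
\[
\vartheta(t)\le e^{-(t_1-t_0)/4}\vartheta(t_0)\le e^{-t_1/8}.
\]
Let $k=p/64\ge r$. By Poisson summation, $t^{r/2}(1+\vartheta(t))$ is nondecreasing in $t$. Hence $\vartheta(t)\le2(t_1/t)^{k/2}$ for $t\le t_1$.

Let $Y$ have the Gamma distribution with shape $k$ and scale $1$, so that $(1+s)^{-k}=\E e^{-sY}$. The sum in the lemma equals
\[
\E\,\vartheta(\gamma^2Y/p)\le e^{-t_1/8}+2\,\E\Big(\frac{k}{16Y}\Big)^{k/2}
=e^{-t_1/8}+2\Big(\frac k{16}\Big)^{k/2}\frac{\Gamma(k/2)}{\Gamma(k)} .
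\]
Since $\Gamma(k)/\Gamma(k/2)\ge(k/4)^{k/2}$, the last term is at most $2^{1-k}$. The lemma follows from $\gamma^2\le p$.
\end{proof}

\subsubsection{Decay of characteristic functions}

\begin{lemma}
\label{lem:fourier}
Let $s>0$ and let $y\in\R^p$ have density at most $(2+2s)^{p/16}$ with respect to $\cN$. Let $V\subseteq\R^p$ be a subspace of dimension at least $p/2$, let $w_1\sim N(0,sP_V)$ and fix $w_0\in\R^p$. Then
\[
\E_{w_1}\big|\E_y\,e^{i\langle y,w_0+w_1\rangle}\big|\le(1+s)^{-p/32}.
\]
\end{lemma}

\begin{proof}
Let $y'$ be an independent copy of $y$. Expanding the square and integrating over $w_1$ gives
\[
\E_{w_1}\big|\E_y\,e^{i\langle y,w_0+w_1\rangle}\big|^2\le\E\,e^{-s\|P_V(y-y')\|^2/2}.
\]
For every $y'$ and $t>0$ we have $\int e^{-t\|P_V(x-y')\|^2/2}\,d\cN(x)\le(1+t)^{-p/4}$. By Jensen's inequality, for any $q\ge1$ the right side above is therefore at most
\[
\big[(2+2s)^{p/16}(1+qs)^{-p/4}\big]^{1/q}.
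\]
If $s\ge1$, take $q=1$ and use $2+2s\le(1+s)^2$ to obtain $(1+s)^{-p/8}$. If $s<1$, take $q=1/s$ to obtain $2^{-ps/8}$. Both are at most $(1+s)^{-p/16}$, the latter because $4^s\ge1+s$. The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsubsection{Revealing the concentrated combinations}

A \emph{record} of a random matrix $X\in\R^{m\times p}$ is a Borel function $R$ of $X$ that specifies, among other things, a closed subspace $U$ and the matrix $P_UX$. A value of the record is \emph{spread} if, for every $b\in\Lambda_U\setminus\{0\}$, the conditional law of $X^Tb/\|b\|$ given this value has density at most $T_b^2$ with respect to $\cN$.

\begin{lemma}
\label{lem:record}
Let $X$ have density $g$ on $\R^{m\times p}$. There is a record of $X$ such that, with probability at least $1-e^{-cp}$, its value is spread and
\begin{equation}
\label{eq:dim}
\dim U\le\frac{C\log p}{p}\,\log g(X)\cdot\one\{g(X)\ge2^{p/128}\}.
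\end{equation}
\end{lemma}

\begin{proof}
We build the record in rounds. At the start of a round it specifies a closed $U$ and $P_UX$. Given the record, $P_{U^\perp}X$ has a density $\rho$ with respect to the standard Gaussian measure on matrices with columns in $U^\perp$. We regard $\rho$ as a function of $X$. Initially $U=\{0\}$ and $\rho=g$.

For $b\in\Lambda_U\setminus\{0\}$, let $U_b=\cl(U+\R b)$ and let $\mathsf E_b$ denote Gaussian integration over the component $P_{U_b^\perp}X$. Thus $\mathsf E_b\rho$ is the conditional density of the new component $P_{U_b\cap U^\perp}X$. Enumerate the vectors $b$. Let $A_b$ be the set of $X$ for which $b$ is the first vector with $\mathsf E_b\rho(X)>T_b$, and let $A_*$ be the set for which there is no such vector.
\begin{itemize}
\item If $X\in A_b$, we add $b$ and $P_{U_b}X$ to the record and start a new round with $U_b$. The new density is $\rho\one_{A_b}/h_b$, where $h_b=\mathsf E_b(\rho\one_{A_b})$.
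\item If $X\in A_*$, we record this fact and stop. The final density is $\rho\one_{A_*}/\Pr(A_*)$.
\end{itemize}
The dimension of $U$ increases in each round but the last, so there are at most $m+1$ rounds.

Let $\delta=2^{-p/128}$. We say that a round fails in any of the following three cases, in which probabilities are conditional on the preceding rounds.
\begin{enumerate}
\item $\rho(X)<\delta$. This has probability at most $\delta$.
\item $X\in A_*$ and $\Pr(A_*)<\delta$. This has probability at most $\delta$.
\item $X\in A_b$ and $h_b(X)<T_b^{1/2}$ for some $b$. For a given $b$, the probability of this event is the Gaussian integral of $h_b\one\{h_b<T_b^{1/2}\}$. The function $h_b$ vanishes outside $\{\mathsf E_b\rho>T_b\}$, a set of Gaussian measure at most $1/T_b$. The integral is thus at most $T_b^{-1/2}$, and $\sum_bT_b^{-1/2}\le2^{-p/64}\le\delta$ by Lemma~\ref{lem:lattice}.
\end{enumerate}
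Some round fails with probability at most $3(m+1)\delta\le e^{-cp}$. Assume from now on that none does.

In the last round, $\mathsf E_b(\rho\one_{A_*})$ is at most $\mathsf E_b\rho$ and vanishes wherever $\mathsf E_b\rho>T_b$. Under the final law, $P_{U_b\cap U^\perp}X$ therefore has density at most $T_b/\delta\le T_b^2$. Since $b\in U_b\cap U^\perp$, the same bound holds for its marginal $X^Tb/\|b\|$. Hence the value of the record is spread.

Let $b_1,\dots,b_l$ be the recorded vectors. If $l=0$, then $U=\{0\}$ and \eqref{eq:dim} holds. Otherwise, with $\rho$ the density at the start of the last round,
\[
g(X)=\rho(X)\prod_{j=1}^lh_{b_j}(X)\ge\delta\prod_{j=1}^lT_{b_j}^{1/2}\ge\prod_{j=1}^l(2+2s_{b_j})^{p/128}\ge2^{p/128}.
\]
Every $b$ satisfies $\log_2(2\|b\|)\le\log_2(2p)\log_2(2+2s_b)$. This is clear when $\|b\|\le p$, and when $\|b\|>p$ it follows from $s_b\ge\|b\|$. By \eqref{eq:height},
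\[
\dim U\le\hgt(U)\le\sum_{j=1}^l\log_2(2\|b_j\|)\le\frac{128\log_2(2p)}{p}\,\log_2g(X),
\]
which gives \eqref{eq:dim}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:product}}
\label{app:product}

We prove \eqref{eq:product} for smoothed layers, with constants that do not depend on the smoothing, and then pass to the limit.

\medskip\noindent
\textit{Step 1:} \textbf{Smoothing.} For $\beta>0$, let
\[
\ell_\beta(t)=\sum_{j\in\Z}e^{-\beta^2j^2/2}e^{ijt}=\frac{\sqrt{2\pi}}{\beta}\sum_{j\in\Z}e^{-(t-2\pi j)^2/(2\beta^2)}>0 .
\]
Let $\mu_{v,\beta}$ have density $\ell_\beta(\langle x,v\rangle)/Z_v$ with respect to $\cN$, where $Z_v=\sum_je^{-(\beta^2+\|v\|^2)j^2/2}$. Then $\mu_{v,\beta}^m$ has density $Z_v^{-m}\ell(X,v)$, where
\begin{equation}
\label{eq:series}
\ell(X,v)=\sum_{a\in\Z^m}e^{-\beta^2\|a\|^2/2}e^{ia^TXv}.
\end{equation}
Let $X_1,\dots,X_J$ have densities $g_1,\dots,g_J$ and be independent of each other and of $v$. Let $R_k$ be the record of $X_k$ from Lemma~\ref{lem:record}, with subspace $U_k$. Put $f_k(v)=\E[\ell(X_k,v)\mid R_k]\ge0$ and $\bar m=\sum_km_k$. By independence,
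\begin{equation}
\label{eq:average}
\prod_k\int g_k\,d\mu_{v,\beta}^{m_k}=\E_{R_1,\dots,R_J}\Big[Z_v^{-\bar m}\prod_kf_k(v)\Big].
\end{equation}
Call the records \emph{good} if all of them are spread and $\sum_k\dim U_k\le p/4$. By Lemma~\ref{lem:record} and Markov's inequality,
\begin{equation}
\label{eq:good}
\Pr(\text{good})\ge1-Je^{-cp}-\frac{C\log p}{p^2}\sum_kH(g_k).
\end{equation}
In Steps 2--4 we fix good records.

\medskip\noindent
\textit{Step 2:} \textbf{Factoring out the revealed part.} Consider one index $k$ and omit it from the notation. Grouping the terms of \eqref{eq:series} by $b=P_{U^\perp}a$ gives
\[
\ell(X,v)=\sum_{b\in\Lambda_U}e^{-\beta^2\|b\|^2/2}e^{ib^TXv}\,\psi_b(v),\qquad
\psi_b(v)=\sum_{a\in a_b+(\Z^m\cap U)}e^{-\beta^2\|a\|^2/2}e^{i\langle a,z\rangle},
\]
where $z=P_UXv$, $a_b\in U$ and $a_0=0$. The functions $\psi_b$ are determined by the record. Poisson summation in $U$ yields
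\[
\psi_b(v)=\frac{(2\pi/\beta^2)^{\dim U/2}}{\det U}\sum_{\xi\in(\Z^m\cap U)^*}e^{-\|z-2\pi\xi\|^2/(2\beta^2)}\,e^{2\pi i\langle\xi,a_b\rangle},
\]
where the star denotes the dual lattice in $U$. Consequently $\psi_0>0$ and $|\psi_b|\le\psi_0$. Restoring the index, and using $f_k\ge0$, we obtain
\begin{equation}
\label{eq:factor}
f_k(v)\ge\psi_{k,0}(v)\,\big(1-r_k(v)\big)_+,\quad\text{where }
r_k(v)=\sum_{b\in\Lambda_{U_k}\setminus\{0\}}\big|\E[e^{ib^TX_kv}\mid R_k]\big| .
\end{equation}

\medskip\noindent
\textit{Step 3:} \textbf{The revealed part has mean at least one.} Let $\Psi(v)=\prod_k\psi_{k,0}(v)$. This is an absolutely convergent sum of exponentials $e^{i\langle w,v\rangle}$ with positive coefficients, and one of its terms is the constant $1$. Since $v$ is a centered Gaussian, every exponential has positive expectation. Hence
\begin{equation}
\label{eq:positive}
\E_v\Psi(v)\ge1 .
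\end{equation}

\medskip\noindent
\textit{Step 4:} \textbf{The unrevealed part is small.} Let $W\subseteq\R^p$ be spanned by $u$ and the rows of all the matrices $P_{U_k}X_k$. Then $\dim W\le p/4+1\le p/2$. Write $v=v_0+v_1$ with $v_0\in W$ and $v_1\in W^\perp$. These two components are independent, and $\Psi(v)=\Psi(v_0)$.

Fix $v_0$. For each $b$, apply Lemma~\ref{lem:fourier} with $y=X_k^Tb/\|b\|$, $s=s_b$, $V=W^\perp$, $w_0=\|b\|v_0$ and $w_1=\|b\|v_1$. Its hypothesis holds because the record is spread. Summing over $b$ by Lemma~\ref{lem:lattice} gives $\E_{v_1}r_k(v)\le e^{-c\gamma^2}$.

The variable $p\|v_1\|^2/\gamma^2$ is chi-squared with at least $p/2$ degrees of freedom. Thus $\|v_1\|\ge\gamma/2$ with probability at least $1-e^{-cp}$. On this event $v\in F_u$ and $Z_v\le1+3e^{-\gamma^2/8}$, so that $Z_v^{-\bar m}\ge1-3Jp\,e^{-\gamma^2/8}$. A product of numbers $t_j\in[0,1]$ is at least $1-\sum_j(1-t_j)$. Therefore, for every $v_0$,
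\[
\E_{v_1}\Big[\one_{F_u}(v)Z_v^{-\bar m}\prod_k\big(1-r_k(v)\big)_+\Big]\ge\big(1-Je^{-c\gamma^2}\big)_+ .
\]
Multiply by $\Psi(v_0)$ and average over $v_0$. By \eqref{eq:factor} and \eqref{eq:positive},
\[
\E_v\Big[\one_{F_u}(v)Z_v^{-\bar m}\prod_kf_k(v)\Big]\ge1-Je^{-c\gamma^2}.
\]
Records that are not good contribute a nonnegative amount to \eqref{eq:average}. In view of \eqref{eq:good}, this proves \eqref{eq:product} with $\mu_{v,\beta}$ in place of $\mu_v$, uniformly in $\beta$.

\medskip\noindent
\textit{Step 5:} \textbf{Removing the smoothing.} Write $\mu_{v,0}=\mu_v$. Since the $g_k$ are bounded, it suffices to show that for $m<p$ and every bounded Borel function $g$,
\begin{equation}
\label{eq:limit}
\E_v\Big|\int g\,d\mu_{v,\beta}^m-\int g\,d\mu_{v,0}^m\Big|\to0\quad\text{as }\beta\to0 .
\end{equation}
For continuous $g$ this holds because $\mu_{v,\beta}\to\mu_{v,0}$ weakly for each $v\ne0$.

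Let $Q_\beta=\E_v\,\mu_{v,\beta}^m$. We claim that $Q_\beta\to Q_0$ in total variation. Under $Q_\beta$ we have $XX^T=\Sigma+tt^T$, where $t=Xv/\|v\|$ and $\Sigma$ is an independent Wishart matrix with $p-1$ degrees of freedom. The law of $t$ converges weakly as $\beta\to0$. Since $m\le p-1$, the law of $\Sigma$ has a Lebesgue density on the symmetric matrices. By continuity of translations in $L^1$, the law of $XX^T$ converges in total variation. Each $Q_\beta$ is invariant under right multiplication by orthogonal matrices, so the conditional law of $X$ given $XX^T$ does not depend on $\beta$. This proves the claim.

Given $\epsilon>0$, choose a bounded continuous $g'$ with $\int|g-g'|\,dQ_0\le\epsilon$. Replacing $g$ by $g'$ changes the left side of \eqref{eq:limit} by at most $\int|g-g'|\,d(Q_\beta+Q_0)$, whose limit is at most $2\epsilon$. This proves \eqref{eq:limit}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
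\label{app:lower}

The first two steps hold for any $\gamma$ with
\begin{equation}
\label{eq:gamma}
C_0\log p\le\gamma\le\min\big\{\sqrt p,\ 1/\alpha,\ p/(400\alpha n)\big\}.
\end{equation}
We draw $v\sim N(0,\gamma^2I/p)$, and then draw all the data from the distribution $\nu_v$ of \eqref{eq:hard}.

\medskip\noindent
\textit{Step 1:} \textbf{The product inequality after dilution.} Let $S\subseteq\{1,\dots,n\}$ contain each index independently with probability $\theta$. For a bounded density $G$ on $\R^{n\times p}$, let $G_S$ be the density obtained by integrating the rows outside $S$ against $\cN$. Then
\[
\int G\,d\nu_v^n=\E_S\int G_S\,d\mu_v^{|S|}.
\]
Since $n\theta\le p/400$, the Chernoff bound gives $\Pr(|S|>p/64)\le2^{-p/64}$. Given bounded densities $G_1,\dots,G_J$, draw an independent set for each of them, and apply Theorem~\ref{thm:product} whenever all the sets have size at most $p/64$. This yields
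\begin{equation}
\label{eq:diluted}
\E_v\Big[\one_{F_u}(v)\prod_{k=1}^J\int G_k\,d\nu_v^n\Big]\ge1-\frac{C_0\log p}{p^2}\sum_{k=1}^J\E_SH(G_{k,S})-J\big(e^{-c_0\gamma^2}+2^{-p/64}\big).
\end{equation}

The factor $1/\alpha$ in the theorem comes from the following form of Shearer's inequality:
\begin{equation}
\label{eq:shearer}
\E_SH(G_S)\le2\,\E_S\KL(G_S)\le2\theta\KL(G).
\end{equation}
To verify it, let $\kappa_i$ be the expected relative entropy, with respect to $\cN$, of row $i$ given all the earlier rows. The chain rule gives $\KL(G)=\sum_i\kappa_i$. By convexity, conditioning on fewer rows can only decrease the $i$th term. Hence $\KL(G_S)\le\sum_{i\in S}\kappa_i$, and \eqref{eq:shearer} follows.

\medskip\noindent
\textit{Step 2:} \textbf{A criterion for failure.} Fix the shared randomness of a protocol. Let $q(\tau)$ and $q_v(\tau)$ be the probabilities of the transcript $\tau$ when the data are drawn from $\cN$ and from $\nu_v$. If the output for $\tau$ is within $1/10$ of some hyperplane of $\R^p$, let $u(\tau)$ be a unit normal of one such hyperplane. Otherwise let $u(\tau)$ be any unit vector. If the output is within $1/10$ of $v^\perp$ and $\|v\|\le2\gamma$, then
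\begin{equation}
\label{eq:slack}
\dist(v,\R u(\tau))\le\|v\|/5\le2\gamma/5,
\end{equation}
and so $v\notin F_{u(\tau)}$. Suppose that
\begin{equation}
\label{eq:criterion}
\E_v\big[\one_{F_{u(\tau)}}(v)\,q_v(\tau)\big]\ge0.9\,q(\tau)
\end{equation}
for a set of transcripts of $q$-probability at least $0.99$. Summing over this set shows that $v\in F_{u(\tau)}$ with probability at least $0.89$. The probability that $\|v\|\le2\gamma$ and the output is correct is then at most $0.11$.

On the other hand, $\gamma/2\le\|v\|\le2\gamma$ with probability at least $0.99$. By Lemma~\ref{lem:instance}, a protocol that solves RSR makes the preceding probability at least $0.66$, on average over the shared randomness. Hence a protocol that meets the criterion \eqref{eq:criterion} for every value of its shared randomness does not solve RSR.

\medskip\noindent
\textit{Step 3:} \textbf{Short protocols meet the criterion.} Let $\gamma=A\lambda$. We first choose the absolute constant $A$ large and then choose $c_1$ small. Since $\log p\le2\lambda$, the conditions \eqref{eq:regime} imply \eqref{eq:gamma}. They also force $d$ to be large.

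Consider a protocol of cost $B\le c_1d^2/(\alpha\lambda^2)$ and fix its shared randomness. There are at most $2^B$ transcripts, so those with $q(\tau)\ge2^{-B}/100$ have total probability at least $0.99$. Let $E_1\times\dots\times E_K$ be the product set of such a transcript, restricted to data in $\R^p$, and let $G_k=\one_{E_k}/\cN^n(E_k)$. Then
\[
\frac{q_v(\tau)}{q(\tau)}=\prod_k\int G_k\,d\nu_v^n\quad\text{and}\quad\sum_k\KL(G_k)=\log\frac1{q(\tau)}\le B+5 .
\]
All but at most $B$ of the $G_k$ are identically $1$. By \eqref{eq:diluted} and \eqref{eq:shearer}, the left side of \eqref{eq:criterion} divided by $q(\tau)$ is at least
\[
1-\frac{2C_0\,\theta(B+5)\log p}{p^2}-(B+1)\big(e^{-c_0A^2\lambda^2}+2^{-p/64}\big).
\]
We have $\theta B\log p/p^2\le2Ac_1$, $B\le e^{2\lambda}$ and $\lambda\le c_1\sqrt d$. For our choice of constants, the last display is therefore at least $0.9$. By Step~2, the protocol does not solve RSR.

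If only one node knows $\hat L$, it can announce $u$ to accuracy $1/25$ with $O(d)$ further bits, a small fraction of the bound. This replaces $2\gamma/5$ in \eqref{eq:slack} by $12\gamma/25<\gamma/2$, so the argument still applies.

\medskip\noindent
\textit{Step 4:} \textbf{The bound $d(D-d)$.} By comparing volumes, the unit ball of the spectral norm on $\R^{(D-d)\times d}$ contains $2^{d(D-d)}$ matrices at mutual distances greater than $1/2$. Let $L$ and $L'$ be the graphs of two of them, $Y$ and $Y'$. For a unit vector $x$, the point $(x,Yx)$ has norm at most $\sqrt2$ and distance at least $\|(Y-Y')x\|/\sqrt2$ from $L'$. Hence $\|P_L-P_{L'}\|>1/4$, and no output is correct for both graphs.

Choose $L$ uniformly among these graphs and take standard Gaussian outliers. For fixed shared randomness, a protocol of cost $B$ has at most $2^B$ outputs, so it succeeds with probability at most $2^{B-d(D-d)}$. Success probability $2/3$ requires $B\ge d(D-d)$. \qed

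\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}}
\label{app:upper}

A vector of norm at most $R\ge r$ in $\R^k$ can be specified to accuracy $r$ with $\lceil k\log_2(3R/r)\rceil$ bits. This gives the cost stated in Theorem~\ref{thm:upper}. For correctness we use the standard fact behind barycentric spanners \cite{AK}.

\begin{lemma}
\label{lem:spanner}
If finitely many vectors lie within distance $t$ of a $k$-dimensional subspace, then they lie within distance $(k+1)t$ of the span of at most $k$ of them.
\end{lemma}

\begin{proof}
Project the vectors onto the subspace. Among the projections, choose a basis of their span of maximal volume. By Cramer's rule, each projection is a combination of this basis with coefficients in $[-1,1]$. Use the same coefficients for the original vectors.
\end{proof}

\noindent
\textit{Step 1:} \textbf{Typical events.} Write $x_i=g_i+e_i$ for the inliers. For a set $J$ of at most $d$ indices, let $V_J$ be the span of $\{x_j\}_{j\in J}$. There are at most $2M^d$ such sets. With probability at least $0.9$, all of the following hold.
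\begin{enumerate}
\item[(a)] There are at least $4d$ inliers. Each satisfies $\|g_i\|\le M^2$, $\|e_i\|\le M\sigma$, $\|Sx_i\|\le M^2\|x_i\|$ and $\|Se_i\|\le M^2\|e_i\|$.
\item[(b)] For all $i$ and $J$, $\dist(Sx_i,SV_J)\ge M^{-4}\dist(x_i,V_J)$.
\item[(c)] For every $J$, fewer than $d$ outliers with indices outside $J$ lie within $M^{-4}$ of $V_J$.
\item[(d)] For every set $J$ of at most $d-1$ inliers, fewer than $d$ of the other $g_i$ lie within $M^{-4}$ of the span of $\{g_j\}_{j\in J}$.
\end{enumerate}
Indeed, (a) fails with probability at most $0.03$ by the inequalities of Chebyshev and Markov. For (b), let $w$ be the component of $x_i$ orthogonal to $V_J$. Given the data, $Sw$ is independent of the subspace $SV_J$, which has codimension at least $d$. Each pair $(i,J)$ thus fails with probability at most $M^{-4d}$, for a total of at most $2M^{-2}$. By \eqref{eq:smallball} and independence, (c) fails with probability at most $2M^d\cdot M^d\cdot(3M^{-4})^d\le6M^{-2}$. The same count applies to (d), since $g_i$ is within $t$ of a fixed proper subspace of $L$ with probability at most $t$.

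\medskip\noindent
\textit{Step 2:} \textbf{The selected set contains $2d$ inliers.} By (a), no inlier is discarded, and each satisfies $\dist(y_i,SL)\le r+M^3\sigma\le2r$. So the algorithm finds a set $I$. The vectors $\{Sx_i\}_{i\in I}$ lie within $3r$ of a $d$-dimensional subspace. By Lemma~\ref{lem:spanner} and (b), some $J\subseteq I$ with $|J|\le d$ satisfies
\[
\dist(x_i,V_J)\le3(d+1)M^4r\le M^5r\le M^{-4}\quad\text{for all } i\in I .
\]
By (c), $I$ contains fewer than $2d$ outliers, and hence at least $2d$ inliers. Comparing $\hat L$ with a $d$-dimensional subspace containing $V_J$ shows that these inliers satisfy
\[
\dist(g_i,\hat L)\le M^5r+2r+M\sigma\le2M^5r .
\]

\medskip\noindent
\textit{Step 3:} \textbf{These inliers determine $L$.} For every $w\in L$, one of them satisfies $|\langle g_i,w\rangle|\ge M^{-5}\|w\|$. Otherwise they would all lie within $M^{-5}$ of $L\cap w^\perp$, and Lemma~\ref{lem:spanner} would contradict (d). Take $w=P_Lw'$, where $w'$ is a unit vector orthogonal to $\hat L$. Then $|\langle g_i,w\rangle|=|\langle g_i,w'\rangle|\le2M^5r$, and so $\|w\|\le2M^{10}r\le\eta$. Since the two subspaces have equal dimensions, $\|P_{\hat L}-P_L\|=\|P_LP_{\hat L^\perp}\|\le\eta$. This proves Theorem~\ref{thm:upper}.

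\medskip\noindent
\textit{Step 4:} \textbf{Conclusion of Corollary~\ref{cor:main}.} If $n\ge M$, one node runs Algorithm~\ref{alg:main} on its own data with $\eta=1/20$. It announces the nearest element of a $(1/20)$-net of $G(D,d)$ in the spectral norm. Such a net of size $e^{Cd(D-d)}$ exists \cite{Szarek}. Together with Theorem~\ref{thm:lower}, this proves the first part.

The upper bound in the second part is Theorem~\ref{thm:upper}. If $\alpha\le c_1/\lambda$, the lower bound follows from the two bounds of Theorem~\ref{thm:lower}, because $Dd+d^2/\alpha\le d(D-d)+2d^2/\alpha$. If $\alpha>c_1/\lambda$ and $D\ge2d$, then $Dd+d^2/\alpha\le C\lambda\,d(D-d)$, and the first bound of that theorem suffices. \qed

\subsection{Proof of Theorem~\ref{thm:private}}
\label{app:private}

The given $\gamma$ satisfies \eqref{eq:gamma}. Fix the shared randomness and a transcript $\tau$ with $q(\tau)>0$. Given the data, the probability of $\tau$ factors as $\prod_ka_k(X_k)$, where $a_k$ is the product of the conditional probabilities of the bits written by node $k$. Privacy gives $a_k(X)\le e^{d/200}a_k(X')$ for all $X$ and $X'$.

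The densities $G_k=a_k/\int a_k\,d\cN^n$ are therefore bounded by $e^{d/200}<2^{p/128}$, and so are all of their marginals. Hence $H(G_{k,S})=0$ for all $k$ and $S$. By \eqref{eq:diluted}, the criterion \eqref{eq:criterion} holds for every transcript unless
\[
K\big(e^{-c_0\gamma^2}+2^{-p/64}\big)>0.1 .
\]
Since $\gamma^2\le p$ and $\gamma$ is large, a protocol that solves RSR must have $K\ge e^{c\gamma^2}$. \qed

\end{document}
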